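# Distributed Tracking via SPSA-based Consensus: A Counterexample and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Erofeeva, Granichin, Amelina, Ivanskiy, and Jiang stated a mean-square tracking bound for an algorithm that combines simultaneous perturbation stochastic approximation (SPSA) with consensus. We show that their theorem is false as stated, so no proof of it at full strength exists. With the functions, graph, and parameters of their simulation, and a target moving along a straight line, the stated bound is below 56, while every valid bound exceeds 1750. We give a short, self-contained proof of a corrected theorem. It keeps the original assumptions, including convex local risks with a common minimizer. It adds quadratic growth of their sum, and it uses a different step-size condition and different constants. Examples show that a change of each kind is unavoidable. The corrected theorem allows any strongly connected digraph, and any noise that is bounded in mean square and independent of the current perturbations.**

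## I. INTRODUCTION

A network of sensors often has to follow a moving parameter that no single sensor can identify. If the sensors observe only noisy values of their loss functions, SPSA [2] supplies a search direction from two measurements. The symmetry of the perturbation cancels the bias of the noise [3], [4], and a constant step-size lets the estimate follow a drifting minimizer [5], [6].

Erofeeva et al. [1] coupled SPSA with a consensus protocol. Their Theorem 1 asserts a tracking bound for convex losses, with no lower bound on curvature. Inequality (10) of their proof treats the consensus step as a strict contraction of the whole error vector. However, that step leaves unchanged any error shared by all agents. Only the loss functions can reduce such an error, and we show that the theorem itself fails.

We therefore prove a corrected statement, in which the sum of the risks grows quadratically and the step-size is small relative to that growth. The proof writes one iteration, up to a small remainder, as the average of two steps. Each step involves the gradient at a single time instant and is centered at the minimizer for that instant. One expansion of a square handles both steps, and the triangle inequality handles the drift and the remainder. This removes the cross terms that occupy most of the appendix of [1].

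Several ingredients are known. Shi et al. [7, Appendix A] showed that a consensus penalty transfers restricted strong convexity from a sum to the stacked problem, and the last part of our Lemma 1 is a variant of their result. A cooperative information condition plays the same role for adaptive filters in [8]. Weighting agents by a left null vector of the Laplacian is standard for digraphs [9]. Contraction arguments for decentralized methods and tracking appear in [10], [11], and the balance between noise and drift is studied in [12]. Our final scalar step is a variant of the lemma from [5] used in [1]. None of these results is invoked in our proofs.

Later papers, including [13], [14], analyze related SPSA-based consensus schemes. Our counterexamples concern only the statement in [1], and we make no claim about the theorems or proofs of those papers. Distributed zeroth-order optimization of a static objective under adversarial noise is treated in [15].

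Sections II–IV fix the notation, the problem, and the algorithm. Section V states the claim of [1] and the corrected theorem. Section VI gives the counterexamples, and Section VII concludes. The corrected theorem is proved in the Appendix.

## II. MATHEMATICAL PRELIMINARIES

There are $n\ge2$ agents. The weight $a^{i,j}\ge0$ is positive when agent $i$ receives information from agent $j$. Let $A=[a^{i,j}]$ and $D=\max_i\sum_j a^{i,j}$. The Laplacian acts on stacked vectors $\mathbf x=\mathrm{col}\{x^1,\dots,x^n\}$, $x^i\in\mathbb R^d$, by
$$(\mathcal L\mathbf x)^i=\sum_j a^{i,j}(x^i-x^j).$$

Suppose that the graph is strongly connected. As an $n\times n$ matrix, $I-\mathcal L/D$ is then stochastic and irreducible, so it has a positive stationary vector $\pi$. Thus $\pi^{\mathrm T}\mathcal L=0$. Normalize $\min_i\pi_i=1$ and put
$$N=\sum_i\pi_i,\qquad \langle\mathbf x,\mathbf z\rangle_\pi=\sum_i\pi_i\langle x^i,z^i\rangle,\qquad \|\mathbf x\|_*=\big(\mathbb E\|\mathbf x\|_\pi^2\big)^{1/2}.$$
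The Euclidean norm satisfies $\|\mathbf x\|\le\|\mathbf x\|_\pi$. With $x^\circ=N^{-1}\sum_i\pi_ix^i$ and $V(\mathbf x)=\sum_i\pi_i\|x^i-x^\circ\|^2$, we have $\|\mathbf x\|_\pi^2=N\|x^\circ\|^2+V(\mathbf x)$.

Since $\pi^{\mathrm T}\mathcal L=0$, the sum $\sum_{i,j}\pi_ia^{i,j}(\|x^i\|^2-\|x^j\|^2)$ vanishes. Hence
$$Q(\mathbf x):=\langle\mathbf x,\mathcal L\mathbf x\rangle_\pi=\frac12\sum_{i,j}\pi_ia^{i,j}\|x^i-x^j\|^2.$$
Fix $\lambda,\Lambda>0$ such that, for all $\mathbf x$,
$$\lambda V(\mathbf x)\le Q(\mathbf x),\qquad \|\mathcal L\mathbf x\|_\pi^2\le\Lambda Q(\mathbf x).\tag{1}$$
Such a $\lambda$ exists because the nonnegative quadratic forms $V$ and $Q$ both vanish exactly when all $x^i$ coincide. By Cauchy–Schwarz, $\Lambda=2D$ always works. For symmetric $A$ we have $\pi=\mathbf 1_n$ and $N=n$, and we take for $\lambda$ and $\Lambda$ the smallest positive and the largest eigenvalue of $\mathcal L$.

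Finally, a function $f$ with $M$-Lipschitz gradient satisfies Taylor's estimate
$$|f(z+u)-f(z)-\langle\nabla f(z),u\rangle|\le\tfrac M2\|u\|^2.\tag{2}$$

## III. PROBLEM STATEMENT

We use the model of [1]. At time $t=1,2,\dots$, agent $i$ selects a point $x_t^i$ and observes
$$y_t^i=f_{\xi_t}^i(x_t^i)+v_t^i.$$
The functions $f_\xi^i:\mathbb R^d\to\mathbb R$ are differentiable, $\{\xi_t\}$ is an uncontrolled and possibly random sequence, and $v_t^i$ is noise.

Let $\mathcal F_t$ be the $\sigma$-algebra of events up to time $t$. The local and total risks are
$$F_t^i(x)=\mathbb E_{\mathcal F_{t-1}}f_{\xi_t}^i(x),\qquad \bar F_t=\sum_iF_t^i.$$
Each agent must track the $\mathcal F_{t-1}$-measurable minimizer $\theta_t$ of $\bar F_t$. The initial position $\theta_0$ is square integrable and $\mathcal F_0$-measurable. We adopt the usual conventions, implicit in [1], that $\nabla F_t^i=\mathbb E_{\mathcal F_{t-1}}\nabla f_{\xi_t}^i$ and that conditional expectations are regular, so points determined by the past may be substituted into them.

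## IV. SPSA-BASED CONSENSUS ALGORITHM

Let each $\Delta_k^i$ be uniform on $\{\pm1/\sqrt d\}^d$. Fix $\alpha,\beta,\gamma>0$ and nonrandom initial estimates $\widehat\theta_0^i$, and write $\bar\theta_t=\mathrm{col}\{\widehat\theta_t^1,\dots,\widehat\theta_t^n\}$. Iteration $k$ of the algorithm of [1] is
$$\begin{aligned}
x_{2k-1}^i&=\widehat\theta_{2k-2}^i-\beta\Delta_k^i,\qquad x_{2k}^i=\widehat\theta_{2k-2}^i+\beta\Delta_k^i,\\
\widehat\theta_{2k}^i&=\widehat\theta_{2k-2}^i-\alpha\Big[\Delta_k^i\,\frac{y_{2k}^i-y_{2k-1}^i}{2\beta}+\gamma(\mathcal L\bar\theta_{2k-2})^i\Big].
\end{aligned}\tag{3}$$
The perturbation is a symmetrically distributed unit vector. The matrix $P_k^i=\Delta_k^i(\Delta_k^i)^{\mathrm T}$ is an orthogonal projection with mean $I_d/d$.

## V. ASSUMPTIONS AND MAIN RESULT

Assumptions 1–7 are those of [1], without the clauses we do not need. They are imposed for all $i$, $t$, and $k$.

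*1:* The functions $F_t^i$ are convex, and $\theta_t$ minimizes each of them.

*2:* Every gradient $\nabla f_\xi^i$ is $M$-Lipschitz, where $M>0$.

*3:* $\mathbb E\|\nabla f_{\xi_t}^i(\theta_t)\|^2\le g_2^2$.

*4:* a) $\mathbb E\|\theta_t-\theta_{t-1}\|^2\le\delta_\theta^2$; b) for all $x$,
$$\mathbb E_{\mathcal F_{2k-2}}|f_{\xi_{2k}}^i(x)-f_{\xi_{2k-1}}^i(x)|^2\le\delta_\theta^2\big(g_0^2+g_1^2\|x-\theta_{2k-2}\|^2\big).$$

*5:* $\mathbb E(v_{2k}^i-v_{2k-1}^i)^2\le c_v^2$.

*6:* $\Delta_k^i$ is independent of the $\sigma$-algebra $\mathcal H_k$ generated by $\mathcal F_{2k-2}$ and by $\xi_t,\theta_t,v_t^1,\dots,v_t^n$ for $t=2k-1,2k$.

*7:* The graph is strongly connected.

Assumption 6 spells out the joint independence used in inequality (9) of [1]. The next assumption does not appear in [1].

*8:* There is $m>0$ such that $\bar F_t(x)-\bar F_t(\theta_t)\ge\frac m2\|x-\theta_t\|^2$ for all $x$ and $t$.

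*Example.* Let $n=d$, and let $F_t^i(x)$ be the square of the $i$-th coordinate of $x-\theta_t$. No local risk is strongly convex, but Assumption 8 holds with $m=2$.

*Definition.* We call $L$ an *asymptotic bound* (in [1], an asymptotically efficient upper bound) if
$$\limsup_{k\to\infty}\sqrt{\mathbb E\|\bar\theta_{2k}-\mathbf 1_n\otimes\theta_{2k}\|^2}\le L.$$

To state the claim of [1], let $\bar\lambda_2$ be the real part of the eigenvalue of $\mathcal L$ with second smallest modulus, and let $\bar\lambda_m$ be the spectral norm of $\mathcal L$. Put
$$\delta_\beta=\frac{\delta_\theta}{2\beta},\qquad c_1=1+\delta_\beta g_1,\qquad c_2=1+\frac{\delta_\beta^2g_1^2}{M^2},$$
$$c_\mu=\frac{\bar\lambda_2-\alpha\bar\lambda_mMc_1}{\bar\lambda_m^2},\qquad c_d=\sqrt{1-\frac{2\alpha^2M^2c_2}{\bar\lambda_m^2c_\mu^2}}.$$

*Claim* ([1, Theorem 1]): Suppose that Assumptions 1–7 hold and
$$\alpha<\frac{\bar\lambda_2}{\bar\lambda_mM(c_1+\sqrt{2c_2})},\qquad c_\mu(1-c_d)<\alpha\gamma<c_\mu(1+c_d).\tag{4}$$
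Then $L_0=\big(h_0+\sqrt{h_0^2+l_0\mu_0}\big)/\mu_0$ is an asymptotic bound, where
$$\begin{aligned}
\mu_0={}&2\gamma\bar\lambda_2-\alpha\big(\bar\lambda_m^2\gamma^2+2\alpha M(\gamma\bar\lambda_mc_1+Mc_2)\big),\\
h_0={}&\gamma\bar\lambda_m\big(2\sqrt n\,\delta_\theta+\alpha M(\delta_\beta g_0+2\beta)\big)+M(3.5+g_1/2)\delta_\theta+2M^2\beta,\\
l_0={}&4n\delta_\theta^2/\alpha+Mn(\delta_\theta^2+4\beta)+n(2.25\delta_\theta^2+g_2^2+4M^2\beta^2)\\
&+\alpha n\big(2(c_v^2+\delta_\theta^2g_0^2)/\beta^2+M(c_v+\delta_\theta g_0)+4M\beta(\delta_\theta(M+0.5)+g_2)\big).
\end{aligned}$$

The statement in [1] refers to eight assumptions, but only seven are listed there. Section VI shows that the Claim is false even if our Assumption 8, or strong convexity of every local risk, is added.

For the corrected result, set $\chi=0$ if $\{\xi_t\}$ is nonrandom and $\chi=1$ otherwise. Define
$$\kappa=\frac mN\min\Big\{\frac1{4d},\frac{\gamma\lambda}{3M}\Big\},\qquad \eta=2-\alpha(\gamma\Lambda+2M),$$
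$$h=\frac{\sqrt N}2\Big(\frac{5\delta_\theta}\alpha+M\beta\Big),\qquad l=\alpha N\Big(\frac{2g_2^2}d+\frac{c_v^2+\delta_\theta^2g_0^2}{2\beta^2}\Big).$$

*Theorem 1:* Let Assumptions 1–8 hold, and suppose that
$$\mu:=\eta\kappa-2\alpha\Big(\frac{\chi M^2}d+\delta_\beta^2g_1^2\Big)>0.\tag{5}$$
Then algorithm (3) has the asymptotic bound
$$\bar L=\frac1\mu\Big(h+\sqrt{h^2+l\mu}\Big).$$
Moreover, $\alpha\mu\le1/8$, and for every $k\ge0$,
$$\sqrt{\mathbb E\|\bar\theta_{2k}-\mathbf 1_n\otimes\theta_{2k}\|^2}\le\bar L+(1-\alpha\mu)^{k/2}\big(\|\bar\theta_0-\mathbf 1_n\otimes\theta_0\|_*+2\sqrt N\delta_\theta\big).\tag{6}$$

The proof is in the Appendix.

*Remarks.* 1. For any fixed $\beta$ and $\gamma$, condition (5) holds for all sufficiently small $\alpha$, since $\mu\to2\kappa$ as $\alpha\to0$. If $\delta_\theta=0$, then $\bar L$ can be made arbitrarily small by choosing first $\beta$ and then $\alpha$ small.

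2. For symmetric $A$, conditions (4) give $\alpha\gamma<2c_\mu\le2(1-\alpha M)/\Lambda$, so $\eta>0$. If also $\{\xi_t\}$ is nonrandom and $\delta_\theta g_1=0$, Theorem 1 covers the whole range (4). Proposition 3 shows that this range cannot be kept in general.

## VI. COUNTEREXAMPLES

In all three examples $\xi_t=t$, $v_t^i=0$, $g_2=0$, the graph is undirected and connected, and the perturbations are mutually independent. The clauses of [1] omitted above then hold automatically, except for the first-power version of Assumption 4b:
$$|f_{2k}^i(x)-f_{2k-1}^i(x)|\le\delta_\theta(g_0+g_1\|x-\theta_{2k-2}\|).$$
We check both versions in each example.

The first two examples use
$$\theta_t=t\zeta,\qquad f_t^i(x)=\tfrac12\langle x-\theta_t,H^i(x-\theta_t)\rangle,$$
with symmetric $H^i\succeq0$ and $\|\zeta\|=\delta_\theta>0$. Direct expansion gives
$$\begin{aligned}
f_{2k}^i(x)-f_{2k-1}^i(x)&=-\big\langle\zeta,H^i(x-\theta_{2k-2}-\tfrac32\zeta)\big\rangle,\\
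y_{2k}^i-y_{2k-1}^i&=\big\langle2\beta\Delta_k^i-\zeta,H^i(\widehat\theta_{2k-2}^i-\theta_{2k-2}-\tfrac32\zeta)\big\rangle.
\end{aligned}\tag{7}$$
Hence the mean lags $z_k^i=\mathbb E(\theta_{2k}-\widehat\theta_{2k}^i)$ satisfy
$$z_k^i-z_{k-1}^i=2\zeta-\frac\alpha dH^i\big(z_{k-1}^i+\tfrac32\zeta\big)-\alpha\gamma(\mathcal L\mathbf z_{k-1})^i.$$
If $L$ is an asymptotic bound, then $\limsup_k\|\mathbf z_k\|\le L$ by Jensen's inequality. Average the recursion over $k=1,\dots,K$. The left side tends to zero, so a limit point $\mathbf z$ of the averaged lags satisfies
$$\|\mathbf z\|\le L,\qquad 2\zeta=\frac\alpha dH^i\big(z^i+\tfrac32\zeta\big)+\alpha\gamma(\mathcal L\mathbf z)^i\quad\text{for all }i.\tag{8}$$

The first example is the simulation of [1], with a straight-line drift and no noise.

*Proposition 1:* Let $n=d=10$, $a^{i,j}=1$ for $i\ne j$, $\zeta=\mathbf 1_{10}/\sqrt{10}$, and $f_t^i(x)=(x-\theta_t)_i^2$. Take $\alpha=0.18$, $\beta=4$, $\gamma=0.285$. Then Assumptions 1–8 and (4) hold with $M=m=g_1=2$, $g_0=3$, and $\delta_\theta=c_v=1$. We have $L_0<56$, but every asymptotic bound exceeds $1750$.

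*Proof:* By (7),
$$|f_{2k}^i(x)-f_{2k-1}^i(x)|\le0.3+\tfrac2{\sqrt{10}}\|x-\theta_{2k-2}\|,$$
which gives both versions of Assumption 4b. The other assumptions are immediate.

Here $\bar\lambda_2=\bar\lambda_m=10$, $c_1=5/4$, $c_2=65/64$, $c_\mu=0.055$, and $c_d=0.360\ldots$. Conditions (4) read
$$0.18<0.186\ldots,\qquad 0.035\ldots<0.0513<0.074\ldots.$$
Also $\mu_0=3.513$, $h_0<68$, and $l_0<3306$, so $L_0<56$.

Now take coordinate $j$ in (8). Summing over $i$ removes the Laplacian and gives
$$z_j^j=\frac{100/\alpha-3/2}{\sqrt{10}}>\frac{554}{\sqrt{10}}.$$
Subtracting the equation of agent $j$ from that of agent $i\ne j$ gives $10\alpha\gamma(z_j^i-z_j^j)=20/\sqrt{10}>0$. All 100 entries of $\mathbf z$ therefore exceed $554/\sqrt{10}$, and $L>554\sqrt{10}>1750$. ∎

The inner factor $\alpha$ in $\mu_0$ may be a misprint. Deleting it gives $\mu_0=0.21045$ and $L_0<670$, so the Claim fails under that reading too.

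The second example shows that no choice of constants can rescue the Claim under Assumptions 1–7 alone.

*Proposition 2:* Let $H^i=cI_d$ with $0\le c\le M$. Assumptions 1–7 hold with $g_0=3M\delta_\theta$ and $g_1=2M$, independently of $c$. If $c=0$, there is no finite asymptotic bound. If $c>0$, every asymptotic bound satisfies
$$L\ge\sqrt n\,\delta_\theta\Big(\frac{2d}{\alpha c}-\frac32\Big).\tag{9}$$

*Proof:* The first difference in (7) has modulus at most $M\delta_\theta(\|x-\theta_{2k-2}\|+\frac32\delta_\theta)$, which gives both versions of Assumption 4b. Averaging (8) over $i$ yields $2\zeta=\frac{\alpha c}d(z^\circ+\frac32\zeta)$. This is impossible for $c=0$. For $c>0$ it gives (9), because $\|\mathbf z\|\ge\sqrt n\|z^\circ\|$. ∎

For $c>0$ this example satisfies Assumption 8 with $m=nc$. Fix $\beta$ and $\gamma\ge3M/(4d\lambda)$, and let $\alpha\to0$. Then $\bar L\sim10\sqrt n\,d\,\delta_\theta/(\alpha c)$, so in this regime Theorem 1 is asymptotically within a factor of 5 of the lower bound (9).

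The third example shows that the step-size condition must involve $m$.

*Proposition 3:* Let $n=2$, $d=1$, $a^{1,2}=a^{2,1}=1$, $\theta_t=0$, and $\psi(x)=\sqrt{1+x^2}$. For $0<c\le1$, put
$$f_{2k-1}^i(x)=\tfrac c2x^2,\qquad f_{2k}^i(x)=\tfrac c2x^2+\psi(x).$$
Assumptions 1–8 hold with $M=2$, $\delta_\theta=g_0=g_1=1$, and $m=2c$, so conditions (4) do not involve $c$. If $c<\alpha/(16\beta^2)$ and the average of the initial estimates is large enough, the mean-square error tends to infinity.

*Proof:* The assumptions follow from $0<\psi''\le1$, $\psi(x)^2=1+x^2$, and $\psi(x)\le1+|x|$. For $\Delta=\pm1$,
$$\Delta\psi(x+\beta\Delta)=\Delta\psi_+(x)+\psi_-(x),\qquad \psi_\pm(x)=\tfrac12\big(\psi(x+\beta)\pm\psi(x-\beta)\big).$$
Convexity gives $\psi_+(x)\ge|x|$, and $|\psi'|\le1$ gives $|\psi_-|\le\beta$. The average $b_k$ of the two estimates at time $2k$ satisfies
$$b_k=(1-\alpha c)b_{k-1}-\frac\alpha{4\beta}\sum_i\Delta_k^i\psi_+(\widehat\theta_{2k-2}^i)-\frac\alpha{4\beta}\sum_i\psi_-(\widehat\theta_{2k-2}^i).$$
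The first term and the two terms containing $\Delta_k^i$ are orthogonal in $L^2$. The last term has modulus at most $\alpha/2$. Hence
$$\sqrt{\mathbb Eb_k^2}\ge R\sqrt{\mathbb Eb_{k-1}^2}-\frac\alpha2,\qquad R=\sqrt{(1-\alpha c)^2+\frac{\alpha^2}{8\beta^2}}>1.$$
Thus $\mathbb Eb_k^2\to\infty$ whenever $|b_0|>\alpha/(2(R-1))$. ∎

## VII. CONCLUSIONS

The tracking bound of [1] does not hold as stated, because consensus cannot reduce an error common to all agents. The intended conclusion survives in a weaker form: the local risks need not be strongly convex, provided that their sum grows quadratically and the step-size satisfies (5). We have not determined the exact stability region.

## APPENDIX

The following deterministic lemma is the only place where Assumptions 1 and 8 are used.

*Lemma 1:* Let Assumptions 1, 2, 7, and 8 hold. Fix $t$ and $\mathbf e=\mathrm{col}\{e^i\}$, and put
$$\varphi_i(z)=F_t^i(\theta_t+z)-F_t^i(\theta_t),\qquad \Phi=\sum_i\pi_i\varphi_i(e^i),\qquad \mathbf G=\mathrm{col}\{\nabla\varphi_i(e^i)\}.$$
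Then $\kappa\le M/4$, and
$$\Phi\le\langle\mathbf e,\mathbf G\rangle_\pi,\qquad \|\mathbf G\|_\pi^2\le2M\Phi,\qquad \kappa\|\mathbf e\|_\pi^2\le\gamma Q(\mathbf e)+\Phi/d.\tag{10}$$

*Proof:* We have $\varphi_i\ge0$, $\varphi_i(0)=0$, and $\nabla\varphi_i(0)=0$. Estimate (2) at $z=0$ gives $m\le nM\le NM$, hence $\kappa\le M/4$.

The first inequality in (10) is convexity. The second follows from $\varphi_i\ge0$ and (2) with $z=e^i$, $u=-\nabla\varphi_i(e^i)/M$.

For the third, add the upper estimates in (2) for $u$ and $-u$, and discard $\varphi_i(z-u)\ge0$. This gives $\varphi_i(z+u)\le2\varphi_i(z)+M\|u\|^2$. Taking $z=e^i$ and $u=e^\circ-e^i$, and using Assumption 8 and $\pi_i\ge1$, we obtain
$$\tfrac m2\|e^\circ\|^2\le\sum_i\pi_i\varphi_i(e^\circ)\le2\Phi+MV(\mathbf e).$$
By $m\le NM$ and (1),
$$\|\mathbf e\|_\pi^2=N\|e^\circ\|^2+V(\mathbf e)\le\frac Nm\Big(4\Phi+\frac{3M}\lambda Q(\mathbf e)\Big).$$
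Multiplying by $\kappa$ finishes the proof. ∎

*Proof of Theorem 1:* Condition (5) forces $\eta>0$, and $\kappa\le M/4$ gives
$$0<\alpha\mu\le\alpha\eta\kappa\le\tfrac12\alpha M(1-\alpha M)\le\tfrac18.$$
Put $u_k=\|\bar\theta_{2k}-\mathbf 1_n\otimes\theta_{2k}\|_*+2\sqrt N\delta_\theta$. We show that
$$u_k\le T(u_{k-1}),\qquad T(u):=\sqrt{(1-\alpha\mu)u^2+\alpha l}+\alpha h.\tag{11}$$
By induction we may assume $u_{k-1}<\infty$, which makes all expectations below finite.

*Step 1: Splitting the iteration.* Fix $k$, write $x^i=\widehat\theta_{2k-2}^i$, and drop the index $k$ from $\Delta_k^i$ and $P_k^i$. For $t\in\{2k-1,2k\}$, set
$$e_t^i=x^i-\theta_t,\qquad g_t^i=\nabla f_{\xi_t}^i(x^i),\qquad w^i=f_{\xi_{2k}}^i(x^i)-f_{\xi_{2k-1}}^i(x^i)+v_{2k}^i-v_{2k-1}^i.$$
Assumption 4a gives $\|\mathbf e_t\|_*\le u_{k-1}$. By (2),
$$y_{2k}^i-y_{2k-1}^i=w^i+\beta\langle g_{2k-1}^i+g_{2k}^i,\Delta^i\rangle+r^i,\qquad |r^i|\le M\beta^2.$$
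Define
$$\mathbf b_t=\mathbf e_t-\alpha\gamma\mathcal L\mathbf e_t,\qquad Z_t^i=b_t^i-\alpha P^ig_t^i-\frac\alpha{2\beta}w^i\Delta^i.$$
Since $\mathcal L\mathbf e_t=\mathcal L\bar\theta_{2k-2}$, the update (3) becomes
$$\widehat\theta_{2k}^i-\theta_{2k}=\frac{Z_{2k-1}^i+Z_{2k}^i}2-\frac{\theta_{2k}-\theta_{2k-1}}2-\frac\alpha{2\beta}r^i\Delta^i.$$
The triangle inequality yields
$$u_k\le\max_t\|\mathbf Z_t\|_*+\sqrt N\Big(\frac{\delta_\theta}2+\frac{\alpha M\beta}2+2\delta_\theta\Big)=\max_t\|\mathbf Z_t\|_*+\alpha h.\tag{12}$$

*Step 2: Expanding one square.* Fix either value of $t$ and drop it from the notation. The quantities $\mathbf b$, $\mathbf g$, and $w^i$ are $\mathcal H_k$-measurable. The last term of $Z^i$ is odd in $\Delta^i$ and the others are even, so their cross term has mean zero by Assumption 6. Since $P^i$ is an orthogonal projection with mean $I_d/d$,
$$\mathbb E_{\mathcal H_k}\|Z^i\|^2=\|b^i\|^2-\frac{2\alpha}d\langle b^i,g^i\rangle+\frac{\alpha^2}d\|g^i\|^2+\frac{\alpha^2}{4\beta^2}(w^i)^2.$$
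The vector $\mathbf b$ is also $\mathcal F_{t-1}$-measurable, and $\mathbb E_{\mathcal F_{t-1}}\mathbf g$ is the vector $\mathbf G$ of Lemma 1. Therefore
$$\|\mathbf Z\|_*^2=\mathbb EJ+\frac{\alpha^2}d\|\mathbf g-\mathbf G\|_*^2+\frac{\alpha^2}{4\beta^2}\sum_i\pi_i\mathbb E(w^i)^2,\tag{13}$$
where $J=\|\mathbf b\|_\pi^2-\frac{2\alpha}d\langle\mathbf b,\mathbf G\rangle_\pi+\frac{\alpha^2}d\|\mathbf G\|_\pi^2$.

Let $S=\gamma Q(\mathbf e)+\Phi/d$. Substituting the definition of $\mathbf b$ and using $1/d\le1/\sqrt d$ gives the first line below. The rest follows from (1), (10), and Cauchy–Schwarz:
$$\begin{aligned}
J&\le\|\mathbf e\|_\pi^2-2\alpha\Big(\gamma Q(\mathbf e)+\frac{\langle\mathbf e,\mathbf G\rangle_\pi}d\Big)+\alpha^2\Big(\gamma\|\mathcal L\mathbf e\|_\pi+\frac{\|\mathbf G\|_\pi}{\sqrt d}\Big)^2\\
&\le\|\mathbf e\|_\pi^2-2\alpha S+\alpha^2(\gamma\Lambda+2M)S\\
&=\|\mathbf e\|_\pi^2-\alpha\eta S\le(1-\alpha\eta\kappa)\|\mathbf e\|_\pi^2.
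\end{aligned}$$
Assumptions 2–5 bound the other two terms of (13):
$$\|\mathbf g-\mathbf G\|_*^2\le\chi\|\mathbf g\|_*^2\le2\chi M^2u_{k-1}^2+2Ng_2^2,$$
$$\sum_i\pi_i\mathbb E(w^i)^2\le2N(c_v^2+\delta_\theta^2g_0^2)+2\delta_\theta^2g_1^2u_{k-1}^2.$$
Thus $\|\mathbf Z\|_*^2\le(1-\alpha\mu)u_{k-1}^2+\alpha l$. Together with (12), this proves (11).

*Step 3: Iterating.* On $[0,\infty)$, the map $T$ is nondecreasing and Lipschitz with constant $q=\sqrt{1-\alpha\mu}<1$. Since $\mu\bar L^2=2h\bar L+l$,
$$(1-\alpha\mu)\bar L^2+\alpha l=\bar L^2-2\alpha h\bar L\le(\bar L-\alpha h)^2.$$
Also $\bar L\ge2h/\mu\ge\alpha h$, so $T(\bar L)\le\bar L$. Induction in (11) now gives $u_k\le\bar L+q^ku_0$. Since $\|\cdot\|\le\|\cdot\|_\pi$, inequality (6) follows. ∎
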